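# Computing the Volume of a Polytope in $n^{2.525}$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that estimates the volume of a polytope $\{x: Ax\le b\}$ with $n$ inequalities to relative error $\epsilon\ge 1/n$. After one analytic center computation, it uses
$$n^{3(1+\beta)/2+\eta}/\epsilon^2$$
arithmetic operations. Here $\eta>0$ is arbitrary, and $\beta$ is any number for which an $n\times n$ by $n\times n^\beta$ matrix product costs $n^{3\beta+o(1)}$. Current bounds give $O(n^{2.525}/\epsilon^2)$, and the exponent drops to $2.5+\eta$ when $\epsilon\le n^{-1/24}$. We know of no earlier subcubic bound.

The algorithm has two main ingredients.

- We anneal along a path of distributions whose walls harden gradually. Resolving the walls to width $t$ takes only about $tn$ samples.
- We run many samplers against one projection matrix. Each follows only its nearest walls, and the other walls are updated by rectangular matrix multiplication.

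## 1 Introduction

Volume computation is the standard example of a geometric problem that randomness makes tractable [DFK91]. For a polytope given by $n$ inequalities in $\mathbb R^d$, it is natural to compare this problem with optimizing over the same polytope. Vaidya solved linear programs in about $n^{2.5}$ operations [Vai89]. Cohen, Lee and Song reached the current matrix multiplication time [CLS21], and Jiang, Kyng and Zöcklein obtained $n^{\omega+o(1)}$ for every value of $\omega$ [JKZ26].

Volume has remained far more expensive. We focus on the case $n=O(d)$, and quote bounds up to logarithmic factors. Lee and Vempala obtained $n^2d^{\omega-1/3}/\epsilon^2$ [LV18], which is about $n^{3.92}/\epsilon^2$ even with $\omega\le 9/4$ [Ope26]. Jia, Laddha, Lee and Vempala obtained $nd^{c+1/2}+nd^{c}/\epsilon^2$ with $c<3.2$ [JLLV21]. Such bounds are the product of a number of samples and a cost per sample. Annealing uses about $n$ samples, and testing whether one point is feasible already costs $n^2$. So even $n^3$ looks like a barrier.

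We go well below it. Most of the $n$ samples are needed at a stage where the facets may be blurred. At that stage the dynamics is smooth and all samples can advance together. When the facets are sharp, few samples are needed, and each interacts with few facets at a time. Balancing the two regimes gives $n^{2.525}$, close to Vaidya's bound for linear programming.

### 1.1 Related Work

We follow the annealing framework of [LV06, CV18], and estimate ratios by Bennett's method [Ben76]. Smoothed constraints were used for sampling and volume in [BDMP17]. Spending many samples at coarse resolution and few at fine resolution is the principle of multilevel Monte Carlo [Gil08]. For recent interior point samplers, see [Koo26, GSTY26].

Billiard samplers appear in [PP14, GP14]. The practical volume algorithm of [CCF22] processes each reflection using a precomputed Gram matrix. Our mixing proof (Lemma 5.2) adapts the optimal transport arguments of [Lu26, MW26, MSWW26, BR26] to randomized reflections; the underlying idea belongs to those papers. See [DFZ26] for Langevin dynamics with specular reflection.

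Postponing the checks of distant constraints goes back to neighbor lists [Ver67] and was used for polytopes in [MV19, JLLV21]. The last of these papers also uses fast matrix multiplication. Collocation was used for Hamiltonian Monte Carlo in [LSV18], under incoherence conditions on the matrix. We avoid such conditions by a Moser-type composition estimate [Mos66].

## 2 Results and Techniques

Let $\omega(1,1,\beta)$ be the exponent of multiplying an $n\times n$ matrix by an $n\times n^\beta$ matrix.

**Theorem 2.1 (Main result).** *Fix $\eta>0$, and fix $\beta\le1$ with $\omega(1,1,\beta)\le3\beta$. Let $K=\{x\in\mathbb R^d:Ax\le b\}$ have $n$ inequalities and satisfy $B(0,1)\subseteq K\subseteq B(0,R)$, where $R\ge2$. For $\epsilon\in[1/n,1/2]$, the algorithm* Main *outputs, with probability at least $3/4$, a number in $(1\pm\epsilon)\operatorname{vol}(K)$. It takes time*
$$O\big(n^{3(1+\beta)/2+\eta}/\epsilon^2\big)+\widetilde O\big(n^{2.5}\log R\big).$$

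For $s\in[1/2,1]$ it is known [Uzn26; ABZ26, Theorem 1.2] that
$$\omega(1,1,s)\le 1+s+\frac1{4s}.\tag{1}$$
Thus $\beta=(1+\sqrt3)/4$ is admissible, and $3(1+\beta)/2=(15+3\sqrt3)/8<2.525$. The older bounds of [LU18] already give an exponent below $2.6$.

We count exact operations on real numbers. Evaluating an elementary function or the normal distribution function has unit cost, as does drawing a uniform or Gaussian number. We do not analyze bit complexity. Our method does not go below $n^{2.5}$, and we leave open whether volume can be computed in time $n^{\omega+o(1)}$.

### 2.1 Soft Central Path Method

Annealing writes the volume as a telescoping product along a path of densities $e^{-U_t}/Z_t$. If $t\,\partial_tU_t$ has variance $k$, then halving $t$ takes about $\sqrt k$ intermediate densities and $k/\epsilon^2$ samples in total.

Write $s_i$ for the slacks, scaled to have mean about $1$. Gaussian cooling takes $U_t=t|x|^2/2$ on $K$, which gives $k\approx tn$. It keeps the walls sharp even at $t\approx1$, where $n$ samples are required. We use instead
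$$U_t(x)=\frac t2|x|^2+\sum_{i=1}^n\psi\big(s_i(x)/t\big),\qquad x\in\mathbb R^d .\tag{2}$$
The profile $\psi(y)$ grows quadratically as $y\to-\infty$, so each wall has width $t$. We show that the variance is still about $tn$. This quantity plays the role of the duality gap on the usual central path.

For positive $y$, the profile decays slowly, like $1/y$. The long tail costs only a logarithmic factor in the variance. In return, it guarantees that about $\delta n$ slacks at most lie below $\delta$, along the whole path. The lazy updates rely on this.

### 2.2 Batch Sampling via Lazy Update

Let $\mathrm{MM}(N)$ be the cost of an $n\times n$ by $n\times\lceil N\rceil$ product. For $t\le1$ and constant $\epsilon$, we need $N\approx tn$ Hamiltonian trajectories of duration about $t^{-1/2}$. We simulate them in one of two ways.

When $t$ is large, we integrate the equations of motion with step size nearly $t$. One matrix product advances all trajectories, so the cost is about $t^{-3/2}\mathrm{MM}(tn)$.

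When $t$ is small, we use an exact billiard. Our choice of $\psi$ makes $e^{-U_t}$ the marginal of a Gaussian restricted to a polyhedron. A trajectory in that polyhedron has about $n$ collisions per unit time. If it follows only its $Q$ nearest walls, each collision costs $O(Q)$, and a full update is due about $n/Q$ times per unit time. We batch the full updates. The total cost is
$$t^{-1/2}\Big(NnQ+\frac nQ\mathrm{MM}(N)\Big),$$
which is about $n^{3/2}\sqrt{\mathrm{MM}(tn)}$ for the best $Q$. The two costs meet at $tn=n^\beta$.

## 3 Notations

We assume that $n$ is large and that $A$ has no zero row. Put $L=\ln n$. We write $\widetilde O(f)$ for $f\log^{O(1)}(nf)$, and $f\lesssim g$ for $f\le g\log^{O(1)}n$. Constants may depend on $\eta$.

A quantity is *negligible* if, for any prescribed constant $c$, the constants in the algorithm can be chosen to make it at most $n^{-c}$. An event holds *w.h.p.* if its complement has negligible probability.

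The uniform distribution on $K$ is $\pi$. We use $\mathrm{KL}$ for relative entropy and $\mathrm{TV}$ for total variation distance. We will use the entropy inequality
$$\mathbf E_\rho f\le\mathrm{KL}(\rho\|\nu)+\ln\mathbf E_\nu e^f.\tag{3}$$

**Fact 3.1 ([BP75]).** If $X\ge0$ has a log-concave density and mean $p$, then $\Pr[X\le\delta]\le\delta/p$ and $\mathbf EX^j\le j!\,p^j$. In particular $\mathbf EX^2\le2p^2$ and $\mathbf Ee^{X/(2p)}\le2$.

**Fact 3.2 (see [BGL14]).** Let $\nu\propto e^{-U}$ with $\nabla^2U\succeq\mu I\succ0$. Then $\mathbf{Var}_\nu f\le\mathbf E_\nu[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$, and $\mathrm{KL}(\rho\|\nu)\le\frac1{2\mu}\mathbf E_\rho|\nabla\ln(\rho/\nu)|^2$.

**Fact 3.3 ([McC97]).** Let $\rho,\nu$ be probability densities, with $\nu$ supported in a compact convex set $C$. There is a convex function $G$ on the whole space such that $T=\nabla G$ takes values in $C$ and maps $\rho$ to $\nu$. Its almost everywhere defined Hessian $H$ satisfies $\rho(z)=\nu(T(z))\det H(z)$ for $\rho$-almost every $z$. For $X\sim\rho$, the differential entropy of $(1-\theta)X+\theta T(X)$ is concave in $\theta\in[0,1]$.

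**Fact 3.4 ([NN94, Vai89, LS15]).** Let $s(x)=b-Ax$. Path following with inverse maintenance finds, in time $\widetilde O(n^{2.5}\log R)$, a point $x_0$ whose slacks are within a factor $2$ of those of the analytic center. Hence $\sum_is_i(x)/s_i(x_0)\le2n$ for all $x\in K$.

Let $\Phi$ be the standard normal distribution function, and let $\varphi=-\ln\Phi$.

**Fact 3.5.** The function $\varphi$ is positive and decreasing, $0<\varphi''<1$, and each derivative of order at least two is bounded. For absolute constants $c,C>0$:

1. $(\varphi')^2\le C\varphi\varphi''$ on $\mathbb R$.
2. For $u\ge0$: $\ ce^{-u^2/2}/(1+u)\le\varphi(u)\le e^{-u^2/2}$, $\ |\varphi'(u)|\le e^{-u^2/2}$, and $\varphi''(u)\le C(1+u)^2\varphi(u)$.
3. For $u\le0$: $\ c(1+u^2)\le\varphi(u)\le C(1+u^2)$ and $|\varphi'(u)|\le1+|u|$.

Items 1–3 are the usual Mills ratio estimates. The bounds on higher derivatives hold because the derivatives of $u^2/2-\varphi(u)$ are the cumulants of $\mathcal N(u,1)$ conditioned to be positive. That law is log-concave and has variance less than $1$.

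## 4 Soft Central Path Method

### 4.1 Proof Outline

We first analyze the path under the following assumption. Section 4.3 shows how to enforce it by an affine change of variables.

**Assumption 4.1.** $K=\{x:s(x)\ge0\}$, where $s(x)=1_n+Bx$ and $B^\top B=I$. Moreover $\mathbf E_\pi s_i\in[1/12,24]$ for all $i$, and the projection matrix $P=BB^\top$ is stored.

Put $J=\lceil2\log_2n\rceil$ and $c_j=\sqrt{2(j+1)\ln2}$. Then $1\le c_j\le L$ for $0\le j\le J$. Define
$$\psi(y)=\sum_{j=0}^J\varphi(2^{-j}y+c_j).$$
With $U_t$ as in (2), let
$$Z_t=\int e^{-U_t},\qquad \nu_t=e^{-U_t}/Z_t,\qquad k_t=n\min(t,1).$$
The parameter $t$ always lies in $[n^{-3/2},n]$. A *level* is an interval $[\bar t/2,\bar t]$ with $\bar t=2^{-l}n$ for an integer $l\ge0$.

> **Algorithm 1.** Main$(A,b,\epsilon)$
>
> 1. Change variables so that Assumption 4.1 holds (Lemma 4.5).
> 2. Form densities $p_0,\dots,p_m$ leading from a Gaussian through the $\nu_t$ to $\pi$ (Lemma 4.4).
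> 3. In each level draw $\widetilde O(k_{\bar t}/\epsilon^2)$ samples in one batch (Theorem 5.1). Use the lazy method if $\bar t\le n^{\beta-1}$, and the smooth method otherwise. Sample $p_0$ and $p_m$ directly.
> 4. Estimate the ratios of consecutive normalizing constants by (6).
> 5. Multiply these estimates by the Gaussian normalizing constant, and undo the change of variables.

### 4.2 Bounding each quantity along the path

**Lemma 4.2.** *The function $\psi$ is positive, decreasing and convex. It satisfies $\psi''\le4/3$, and each higher derivative is bounded independently of $n$. Moreover:*

1. *$\psi(y)\lesssim\min(1,1/y)$ for $y>0$, and $\psi(y)\lesssim1+y^2$ for all $y$.*
2. *$\psi(y)\gtrsim1/Y$ whenever $y\le Y$ and $1\le Y\le n^{3/2}$.*
3. *$(\psi'+y\psi'')^2/\psi''\lesssim\psi+n^{-2}$.*

*Proof.* The opening claims and the bound $\psi\lesssim1+y^2$ follow termwise from Fact 3.5.

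For $y>0$, put $w=2^{-j}y$. The $j$-th term is at most $2^{-j}e^{-w^2/2}\le\min(1,1/y)$. This proves Part 1.

For Part 2, choose $j\le J$ with $YL\le2^j<2YL$. Then $\psi(y)\ge\varphi(c_j+1/L)\gtrsim2^{-j}$.

For Part 3, Cauchy–Schwarz and Fact 3.5(1) give $(\psi')^2/\psi''\le C\psi$. The $j$-th term of $y^2\psi''(y)$ is $(u-c_j)^2\varphi''(u)$, where $u=2^{-j}y+c_j$. This is $\lesssim\varphi(u)$ if $u\le L$, and it is at most $n^{-2}$ if $u>L$. ∎

**Lemma 4.3.** *Under Assumption 4.1:*

1. *$\mathbf E_{\nu_t}U_t\lesssim k_t$.*
2. *If $t\le1$, then $\mathrm{KL}(\pi\|\nu_t)\lesssim tn$.*
3. *If $t\le1$ and $\delta\ge t$, then $\sum_i\Pr_{\nu_t}[s_i\le\delta]\lesssim\delta n$.*
4. *$\mathbf{Var}_{\nu_t}(t\,\partial_tU_t)\lesssim k_t$.*

*Proof.* **Parts 1 and 2.** Jensen's inequality gives
$$\tfrac12\mathbf E_{\nu_t}U_t\le\ln\int e^{-U_t/2}-\ln Z_t.\tag{4}$$

Suppose first that $t\le1$. By Fact 3.1,
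$$\mathbf E_\pi|x|^2=\sum_i\mathbf E_\pi(s_i-1)^2=O(n)\qquad\text{and}\qquad\Pr_\pi[s_i\le\delta]\le12\delta .$$
The second bound gives $\mathbf E_\pi\min(1,t/s_i)\lesssim t$. Lemma 4.2(1) now yields $\mathbf E_\pi U_t\lesssim tn$. By Jensen's inequality again,
$$\ln Z_t\ge\ln\operatorname{vol}K-\mathbf E_\pi U_t.$$

For the other term of (4), let $f(w)=\ln\operatorname{vol}\{x:s(x)\ge-w\}$. This function is concave by the Brunn–Minkowski inequality. Let $q$ be a supergradient at $0$. For small $\delta>0$,
$$f(0)+\ln(1-12\delta)\le f(-\delta e_i)\le f(0)-\delta q_i,$$
so $q_i\le12$. Therefore $f(w)\le f(0)+12\sum_iw_i$ for all $w\ge0$.

The function $y\mapsto\Phi(y+c_0)^{1/2}$ is the distribution function of a variable $\zeta$ with a sub-Gaussian lower tail. Take independent copies $\zeta_1,\dots,\zeta_n$. Keeping only the terms $j=0$ of $U_t$, we obtain
$$\int e^{-U_t/2}\le\mathbf E\operatorname{vol}\{x:s_i(x)\ge t\zeta_i\ \forall i\}\le\operatorname{vol}K\cdot\big(\mathbf Ee^{12t\max(-\zeta,0)}\big)^n\le e^{O(tn)}\operatorname{vol}K.\tag{5}$$
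Substituting in (4) proves Part 1 for $t\le1$. Since $U_t\ge0$, the bound (5) also holds for $Z_t$. Part 2 then follows from
$$\mathrm{KL}(\pi\|\nu_t)=\mathbf E_\pi U_t+\ln(Z_t/\operatorname{vol}K).$$

Now let $t\ge1$, and put $Y_t=\int e^{-t|x|^2/2}$. Then $\int e^{-U_t/2}\le2^{d/2}Y_t$. Under $\mathcal N(0,I/t)$, the mean of $\sum_i\psi(s_i/t)$ is $\lesssim n$. Hence $\ln Y_t-\ln Z_t\lesssim n$, and (4) finishes Part 1.

**Part 3.** We may assume $\delta\le1$. By Lemma 4.2(2), each index with $s_i\le\delta$ contributes $\gtrsim t/\delta$ to $U_t$. Apply Part 1.

**Part 4.** With $y_i=s_i/t$,
$$t\,\partial_tU_t=\frac t2|x|^2-\sum_iy_i\psi'(y_i),\qquad\nabla^2U_t=tI+t^{-2}B^\top\operatorname{diag}(\psi''(y_i))B.$$
By Fact 3.2, the first term has variance at most $t\,\mathbf E|x|^2\le2\mathbf EU_t$.

The sum has gradient $t^{-1}B^\top\chi$, where $\chi_i=\psi'(y_i)+y_i\psi''(y_i)$. For any positive diagonal $D$ we have $B(B^\top DB)^{-1}B^\top\preceq D^{-1}$. So the sum has variance at most $\mathbf E\sum_i\chi_i^2/\psi''(y_i)$. This is $\lesssim k_t$ by Lemma 4.2(3) and Part 1. ∎

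**Lemma 4.4 (Schedule).** *There is an explicit list $p_0,\dots,p_m$ with $p_0=\mathcal N(0,I/n)$, $p_m=\pi$, and $\mathrm{TV}(p_a,p_{a+1})\le1/100$. The other members have the form $\nu_t$ with $1/n\lesssim t\le n$. The level $[\bar t/2,\bar t]$ contains $\lesssim\sqrt{k_{\bar t}}$ of them.*

*Proof.* By Fact 3.2, $\mathrm{KL}(p_0\|\nu_n)\lesssim n^{-2}$. By Lemma 4.3(2), $\mathrm{KL}(\pi\|\nu_t)\le10^{-4}$ at $t=1/(n\log^Cn)$ for a suitable constant $C$. Pinsker's inequality handles these two end pairs.

Between them, $\|t\,\partial_t\nu_t\|_1\le\mathbf{Var}_{\nu_t}(t\,\partial_tU_t)^{1/2}\lesssim\sqrt{k_t}$. So it suffices to place $\widetilde O(\sqrt{k_{\bar t}})$ geometrically spaced parameters in each level. ∎

### 4.3 Centering

**Lemma 4.5.** *Given the point $x_0$ of Fact 3.4, we can enforce Assumption 4.1 w.h.p. in expected time $\widetilde O(n^{2.5})$. Afterwards, a sample within negligible total variation distance of $\pi$ takes expected time $\widetilde O(n^{2.5})$.*

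*Proof.* Here $s(x)=b-Ax$ and $\bar s_i=\mathbf E_\pi s_i$. We construct points $x_1,x_2,\dots$ of $K$. Given $x_0,\dots,x_j$, let $c$ be their average, and set
$$u_i=\max_{l\le j}s_i(x_l),\qquad w(x)=s(x)/u,\qquad U(x)=\frac{|w(x)-w(c)|^2}{1200\,n}.$$
Let $\nu\propto e^{-U}1_K$, and let $x_{j+1}$ be the average of $\lceil L^2\rceil$ independent samples from $\nu$. By Fact 3.1 and Bernstein's inequality, w.h.p. each $s_i(x_{j+1})$ is within a factor $2$ of $\mathbf E_\nu s_i$.

Every coordinate of $w(c)$ lies in $[1/(j+1),1]$. Thus $K$ contains the ball of radius $1/(j+1)$ around $c$ in the metric $|w(x)-w(c)|$. Orthonormal coordinates for this metric, and the Gram matrix of the constraints, cost $n^{\omega+o(1)}$. For $j=O(L)$, Lemma 5.4 then gives each sample in expected time $\widetilde O(n^{2.5})$.

**Progress.** Let $\varrho_j=\min_iu_i/\bar s_i$, so that $\varrho_0\ge1/(2n)$. Put $\theta=\min(1/2,24\varrho_j)$. Couple $X\sim\nu$ and $Y\sim\pi$ by Fact 3.3, and let $X'=(1-\theta)X+\theta Y$.

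The uniform distribution has maximal entropy on $K$. By concavity, $X'$ has at least the entropy of $X$. Since $w\ge0$ and $w(c)\le1$, it follows that
$$\mathrm{KL}(X'\|\nu)\le\mathbf EU(X')-\mathbf EU(X)\le\frac{2\theta\,\mathbf E\langle w(X),w(Y)\rangle+\theta^2\mathbf E|w(Y)|^2+2n}{1200\,n}.$$
We have $\theta\,\mathbf Ew_i(Y)\le24$ by the choice of $\theta$, and $\sum_iw_i(X)\le2n$ by Fact 3.4. By Cauchy–Schwarz and Fact 3.1, the numerator is at most $192n+1152n+2n$. So $\mathrm{KL}(X'\|\nu)\le2$.

Apply (3) with $f=s_i/(2\mathbf E_\nu s_i)$. It gives $\theta\bar s_i\le\mathbf Es_i(X')\le6\mathbf E_\nu s_i$. Hence
$$s_i(x_{j+1})\ge\theta\bar s_i/12\qquad\text{and}\qquad\varrho_{j+1}\ge\min(1/24,2\varrho_j).$$

**Termination.** At $j=\lceil\log_22n\rceil$ we have $\varrho_j\ge1/24$ and $\theta=1/2$. Now $\mathrm{KL}(\nu\|\pi)\le\mathbf E_\pi U\le1$, so (3) also gives $\mathbf E_\nu s_i\le6\bar s_i$. Therefore
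$$\bar s_i/24\le s_i(x_{j+1})\le12\bar s_i.$$
Move the origin to $x_{j+1}$, divide row $i$ by $s_i(x_{j+1})$, and orthonormalize the columns. This change of variables, its determinant and $P$ cost $n^{\omega+o(1)}$.

**Sampling from $\pi$.** In the new coordinates, sample from the density proportional to $e^{-\mu|x|^2/2}1_K$ with $\mu=1/(nL^5)$, using Lemma 5.4. Accept with probability $\min(1,e^{\mu|x|^2/2-1})$, which is at least $1/e$. The accepted density is constant on $K\cap\{\mu|x|^2\le2\}$ and smaller elsewhere. By Fact 3.1, the complement of this set has negligible $\pi$-measure. ∎

### 4.4 Main result

*Proof of Theorem 2.1.* Apply Fact 3.4 and Lemma 4.5, and take the schedule of Lemma 4.4. Write $p_a=e^{-W_a}/\mathcal Z_a$. Here $W_0=n|x|^2/2$, the intermediate $W_a$ are of the form $U_t$, and $W_m$ is $0$ on $K$ and $+\infty$ outside. Thus $\mathcal Z_0$ is known and $\mathcal Z_m=\operatorname{vol}K$.

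**One ratio.** Let $\Delta=W_{a+1}-W_a$ and $\ell=\ln(\mathcal Z_a/\mathcal Z_{a+1})$. Since $p_{a+1}/p_a=e^{\ell-\Delta}$, the total variation bound implies $\Pr_{p_a}[|\Delta-\ell|>1]\le1/10$.

Let $c$ be the median of $\Delta$ over $\lceil L^2\rceil$ independent samples from $p_a$, drawn by Lemma 5.5 when $a\ge1$. Then $|c-\ell|\le1$ w.h.p. For every $c$,
$$\frac{\mathcal Z_{a+1}}{\mathcal Z_a}=e^{-c}\,\frac{\mathbf E_{p_a}\min(1,e^{c-\Delta})}{\mathbf E_{p_{a+1}}\min(1,e^{\Delta-c})}.\tag{6}$$
When $|c-\ell|\le1$, both expectations are at least $e^{-1}\int\min(p_a,p_{a+1})\ge1/3$. Fix all the shifts $c$ before drawing any further samples.

**Accuracy.** Assign each $\nu_t$ in the schedule to one level, and count each end density as a level of its own. Let $\Lambda=O(L)$ be the number of levels. If the level of $p_a$ contains $m'$ densities, draw
$$N_a=\lceil10^4\Lambda m'/\epsilon^2\rceil$$
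samples for $p_a$. Then $\sum_a1/N_a\le10^{-4}\epsilon^2$. Replace the expectations in (6) by empirical means.

Consider first the ideal samples of Theorem 5.1, and condition on the seeds. W.h.p. every conditional mean is within a negligible amount of the corresponding expectation in (6). The empirical numerators are conditionally independent, and the one for $p_a$ has relative variance at most $4/N_a$. Their product therefore has relative variance at most $5\cdot10^{-4}\epsilon^2$. By Chebyshev's inequality, it is within a factor $1\pm\epsilon/5$ of its mean with probability at least $0.98$. The same holds for the denominators.

The lazy method returns the ideal samples themselves w.h.p. The smooth method returns them up to negligible error. It is never used next to $p_m$, so the functions in (6) that we evaluate on its output are w.h.p. $n^{O(1)}$-Lipschitz near the samples. Hence the final estimate has relative error at most $\epsilon$ with probability at least $0.95$.

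**Running time.** By Lemma 5.5, the shifts and seeds of one level cost
$$\widetilde O\big(\sqrt{k_{\bar t}}\;n^2\max(1,\bar t^{-1/2})\big)=\widetilde O(n^{2.5}).$$
The two end densities cost $\widetilde O(n^{2.5}/\epsilon^2)$. Each remaining level needs $N\lesssim k_{\bar t}/\epsilon^2$ samples. Evaluating (6) on them takes one matrix product and $\widetilde O(nN)$ further operations. Splitting a product into blocks of columns, the assumption on $\beta$ gives
$$\mathrm{MM}(n^\beta/\epsilon^2)\le n^{3\beta+o(1)}/\epsilon^2.\tag{7}$$

If $\bar t\le n^{\beta-1}$, then $N\lesssim n^\beta/\epsilon^2$ and $N/\bar t\lesssim n/\epsilon^2$. The lazy method costs
$$\widetilde O\Big(n\sqrt{N\,\mathrm{MM}(N)/\bar t}\Big)\le n^{3(1+\beta)/2+o(1)}/\epsilon^2.$$

Otherwise, put $t'=\min(\bar t,1)$, so $t'\ge n^{\beta-1}$. By (7), $\mathrm{MM}(N)\le t'n^{1+2\beta+o(1)}/\epsilon^2$. The smooth method, run with $\eta/2$ in place of $\eta$, costs at most
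$$(t')^{-1/2}\,n^{1+2\beta+\eta/2+o(1)}/\epsilon^2\le n^{3(1+\beta)/2+\eta/2+o(1)}/\epsilon^2.$$

Finally, $\omega(1,1,\beta)\ge2$ forces $\beta\ge2/3$, so these bounds absorb the terms of order $n^{2.5}$. Stop the algorithm at ten times the bound on its expected time. By Markov's inequality, the success probability stays above $3/4$. ∎

The proof used only (7) and $2/3\le\beta\le1$. Higher accuracy makes the batches wider, which permits a smaller $\beta$.

**Corollary 4.6.** *For $1/n\le\epsilon\le n^{-1/24}$, the running time in Theorem 2.1 can be taken to be $O(n^{2.5+\eta}/\epsilon^2)+\widetilde O(n^{2.5}\log R)$.*

*Proof.* By (1), $\omega(1,1,3/4)\le25/12$. Since $n^{2/3}/\epsilon^2\ge n^{3/4}$, we can split the columns into blocks of $n^{3/4}$. This gives (7) with $\beta=2/3$. ∎

## 5 Batch Sampling

This section constructs the sampler used by Main.

**Theorem 5.1 (Batch sampling).** *Suppose Assumption 4.1 holds. We are given $N\le n^{O(1)}$ requests, each with a parameter $t\in[\bar t/2,\bar t]$. For each distinct parameter, draw one seed by Lemma 5.5. There are ideal samples, one for each request, with the following properties.*

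- *Conditionally on the seeds they are independent, and those with parameter $t$ have a common law $\rho_t$.*
- *For each fixed $f:\mathbb R^d\to[0,1]$, the mean over the seeds of $|\mathbf E_{\rho_t}f-\mathbf E_{\nu_t}f|$ is negligible.*

*Outside an event of negligible probability, they can be produced in either of two ways.*

1. *(Lazy method.) If $\bar t\le1$, exactly, in expected time $\widetilde O\big(n\sqrt{N\,\mathrm{MM}(N)/\bar t}\big)$.*
2. *(Smooth method.) Up to negligible Euclidean error, in time $\widetilde O\big(n^\eta\max(1,\bar t^{-3/2})\,\mathrm{MM}(N)\big)$.*

*The ideal samples depend on the method chosen.*

### 5.1 Proof outline

Both methods simulate the following dynamics. Let $\nu\propto e^{-U}1_\Omega$ on $\mathbb R^D$. We allow two cases:

- $\Omega$ is a polyhedron with nonempty interior, and $U=\mu|z|^2/2$;
- $\Omega=\mathbb R^D$, and $U$ is smooth with bounded Hessian satisfying $\nabla^2U\succeq\mu I$.

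A particle follows $\dot z=v$, $\dot v=-\nabla U(z)$. When it hits a wall, it keeps its tangential velocity. It leaves with a fresh inward normal speed drawn from the density $ue^{-u^2/2}$ on $u>0$. Let $\gamma$ be the standard Gaussian law. The process preserves $\nu\otimes\gamma$, by Lemma A.1 in the first case and by Liouville's theorem in the second.

A *block* draws $v\sim\gamma$ and runs the process for an independent exponential time $\tau$ of rate $\lambda=\sqrt\mu/2$. A *run* consists of $\lceil L^2\rceil$ blocks. Each ideal sample is the endpoint of a run that starts from its seed.

When $\Omega=\mathbb R^D$, we also divide each block into *windows* of length $h\le1/\lambda$, the last one being shorter. At the beginning and end of each window we apply a *kick*
$$v\leftarrow\sqrt{1-\sigma^2}\,v+\sigma g,\qquad g\sim\gamma,$$
with $\sigma$ polynomially small. Kicks preserve $\nu\otimes\gamma$. Their only purpose is to absorb numerical error.

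Section 5.2 shows that a run forgets its starting point. Section 5.3 produces the seeds. Sections 5.4 and 5.5 implement the two methods.

### 5.2 Mixing

**Lemma 5.2.** *Let one block take the position law $\rho$ to $\rho'$. Without kicks, if $\rho/\nu$ is bounded, then*
$$\mathrm{KL}(\rho'\|\nu)\le\tfrac34\mathrm{KL}(\rho\|\nu).$$
*With kicks, if $1/2\le\rho/\nu\le3/2$, the same holds up to an additive $O(\sigma^4D/(\mu h^2))$.*

*Proof.* Let $(Z,V)$ be the state at time $\tau$, before any final kick. Let $\kappa(z)$ be the relative entropy, with respect to $\gamma$, of the law of $V$ given $Z=z$. Put $\kappa=\mathbf E\kappa(Z)$. The chain rule and the data processing inequality give
$$\mathrm{KL}(\rho'\|\nu)+\kappa\le\mathrm{KL}(\rho\|\nu).\tag{8}$$
Upper and lower bounds on the density relative to $\nu\otimes\gamma$ persist in time. In particular, all moments below are finite.

Let $C$ be the intersection of $\Omega$ with a large ball. Apply Fact 3.3 to $\rho'$ and $\nu(\cdot\mid C)$, obtaining $G$, $T$ and $H$. Let $G_\delta$ be a mollification of $G$, and put $\xi_\delta(z)=z-\nabla G_\delta(z)$. We follow $\langle v,\xi_\delta(z)\rangle$ along the trajectory.

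Its initial mean is zero. During a flight, its derivative is
$$|v|^2-v^\top\nabla^2G_\delta\,v-\langle\nabla U,\xi_\delta\rangle.$$
At a collision, $v$ changes by a positive multiple of the inward normal. Since $z$ lies on the wall and $\nabla G_\delta(z)\in\Omega$, the quantity can only decrease.

Suppose there are no kicks. We have $\mathbf E\int_0^\tau f(u)\,du=\mathbf Ef(\tau)/\lambda$ for any integrable process $f$ independent of $\tau$. Apply this to the derivative above, and let $\delta\to0$. Almost everywhere, $\nabla G_\delta\to T$ boundedly and $\nabla^2G_\delta\to H$. Using Fatou's lemma for the nonnegative Hessian term, we obtain
$$\lambda\,\mathbf E\langle V,\xi\rangle\le\mathbf E\big[|V|^2-V^\top HV-\langle\nabla U(Z),\xi\rangle\big],\qquad\xi=Z-T(Z).\tag{9}$$

We now use three estimates. The first two are (3) applied to $V$ given $Z$, and the third is strong convexity:
$$\begin{aligned}
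\mathbf E\big[|V|^2-V^\top HV\mid Z\big]&\le2\kappa(Z)-\ln\det H,\\
-\lambda\,\mathbf E\big[\langle V,\xi\rangle\mid Z\big]&\le\kappa(Z)+\lambda^2|\xi|^2/2,\\
\langle\nabla U(Z),\xi\rangle&\ge U(Z)-U(T(Z))+\mu|\xi|^2/2.
\end{aligned}$$
By Fact 3.3,
$$U(Z)-U(T(Z))+\ln\det H=\ln\frac{\rho'(Z)}{\nu(Z)}+\ln\nu(C).$$
So (9) becomes
$$\mathrm{KL}(\rho'\|\nu)+\tfrac38\mu\,\mathbf E|\xi|^2\le3\kappa-\ln\nu(C).\tag{10}$$
Let the ball grow, and combine with (8). This proves the first claim.

Now include the kicks. Those before $\tau$ occur at fixed times, and their expected number is $O(1/(\lambda h))$. Each changes $\langle v,\xi_\delta\rangle$ by at most $\sigma^2|v||\xi_\delta|$ in conditional mean. At all times the density relative to $\nu\otimes\gamma$ lies in $[1/2,3/2]$. Hence the right sides of (9) and (10) increase by
$$O(\sigma^2\sqrt D/h)\,(\mathbf E|\xi|^2)^{1/2}\le\tfrac38\mu\,\mathbf E|\xi|^2+O\big(\sigma^4D/(\mu h^2)\big).$$
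The second claim follows in the same way. ∎

We choose $\sigma=n^{-O(1)}$ so that the additive term is negligible.

**Corollary 5.3.** *Let $\mathcal R$ be the transition kernel of a run. For $f$ with values in $[0,1]$, the quantity $\mathbf E_\nu|\mathcal Rf-\mathbf E_\nu f|$ is negligible.*

*Proof.* Put $g=\mathcal Rf-\mathbf E_\nu f$ and $e=(\operatorname{sgn}g-\mathbf E_\nu\operatorname{sgn}g)/4$. The law $\rho=(1+e)\nu$ satisfies $1/2\le\rho/\nu\le3/2$, and
$$\tfrac14\mathbf E_\nu|g|=\mathbf E_\rho g\le\mathrm{TV}(\rho\mathcal R,\nu).$$
Iterate Lemma 5.2 and apply Pinsker's inequality. ∎

### 5.3 Cost of a single sample

**Lemma 5.4.** *Let $\Omega\subseteq\mathbb R^D$ be a polyhedron with $M$ constraints, where $D,M\lesssim n$, and suppose the Gram matrix of their normals is stored. Suppose $B(0,\delta_0)\subseteq\Omega$, where $\mu,\delta_0\ge n^{-O(1)}$ and $\mu\delta_0^2\le1$. Then a sample within negligible total variation distance of $\nu\propto e^{-\mu|z|^2/2}1_\Omega$ takes expected time $\widetilde O\big(n^2/(\delta_0\sqrt\mu)\big)$.*

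*Proof.* Start from the uniform law on $B(0,\delta_0)$, and perform one run without kicks. The initial relative entropy is $O(DL)$. By Lemma 5.2, the final relative entropy is negligible.

During a flight, each constraint value is a constant plus a sinusoid of frequency $\sqrt\mu$. So the next collision can be found in $O(M)$ operations. A collision changes the derivatives of the constraint values by a multiple of one column of the Gram matrix. Thus each collision costs $O(D+M)$. Starting a block costs $O(DM)$.

It remains to count collisions. Let $I_a$ be the length of the velocity jump at collision $a$. At that collision $\langle v,z\rangle$ drops by at least $\delta_0I_a$. Over one block, therefore,
$$\delta_0\sum_aI_a\le\langle v_0,z_0\rangle-\langle v_\tau,z_\tau\rangle+\int_0^\tau\big(|v|^2-\mu|z|^2\big).\tag{11}$$
The mean of the right side is at most
$$\mathbf E\big[|V||Z|+(|V|^2-\mu|Z|^2)/\lambda\big]\le2\,\mathbf E|V|^2/\lambda.$$
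By (3) and (8), $\mathbf E|V|^2=O(DL)$. Each $I_a$ is at least the fresh outgoing speed, whose mean exceeds $1$. Hence a block has $O(DL/(\delta_0\sqrt\mu))$ collisions in expectation. ∎

To sample from $\nu_t$, we lift it to a polyhedron. Add one variable $w_{ij}$ for each $1\le i\le n$ and $0\le j\le J$. Put $z=(x,w)$ and $a_j=2^jt$. Define $\Omega_t$ by the $M=n(J+1)$ constraints
$$\ell_{ij}(z)=s_i(x)+a_j\big(c_j+\sqrt t\,w_{ij}\big)\ge0,$$
and let $\hat\nu_t\propto e^{-t|z|^2/2}1_{\Omega_t}$.

**Lemma 5.5 (Seeds).** *The $x$-marginal of $\hat\nu_t$ is $\nu_t$. A sample within negligible total variation distance of $\hat\nu_t$ takes expected time $\widetilde O\big(n^2\max(1,t^{-1/2})\big)$.*

*Proof.* Integrating out $w_{ij}$ leaves the factor $\Phi(s_i/a_j+c_j)$. The product of these factors is $\exp(-\sum_i\psi(s_i/t))$, which proves the first claim.

The Gram matrix is read off from $P$:
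$$\langle\nabla\ell_{ij},\nabla\ell_{i'j'}\rangle=P_{ii'}+ta_j^2\cdot1[(i,j)=(i',j')].\tag{12}$$
Also $\ell_{ij}(0)\ge1+a_j$ and $|\nabla\ell_{ij}|\le1+a_j\sqrt t$. So Lemma 5.4 applies with $\mu=t$ and $\delta_0=\min(1,t^{-1/2})$. ∎

By coupling, we may treat the seeds as exact samples. Each run is then stationary, and Corollary 5.3 gives the two distributional claims of Theorem 5.1. It remains to simulate the runs.

### 5.4 The lazy method

Here $t\le1$, and each run is a billiard in $\Omega_t$ without kicks. Let $d_Q(z)$ be the $(Q+1)$-st smallest distance from $z$ to the $M$ hyperplanes $\ell_{ij}=0$. Set $d_Q=\infty$ if $Q\ge M$.

**Lemma 5.6 (Few walls are near).** *For every $Q\ge1$, $\ \mathbf E_{\hat\nu_t}[1/d_Q]\lesssim n/Q$.*

*Proof.* Let $u_{ij}=s_i/a_j+c_j$. Given $x$, the variables $\sqrt t\,w_{ij}$ are independent standard normals conditioned to exceed $-u_{ij}$. So for $0<\alpha\le1$,
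$$\Pr[\ell_{ij}\le\alpha a_j\mid x]=1-\frac{\Phi(u_{ij}-\alpha)}{\Phi(u_{ij})}\le\alpha\,|\varphi'(u_{ij}-1)|.\tag{13}$$
By Fact 3.5, both $|\varphi'(u_{ij}-1)|$ and its square are at most a constant times
$$1[s_i\le La_j]+\psi(s_i/t)+n^{-2}.$$
Since $a_j\ge t$, Parts 1 and 3 of Lemma 4.3 give
$$\sum_i\Pr[\ell_{ij}\le\alpha a_j]\lesssim\alpha\,n\min(1,a_j).\tag{14}$$
This bound also holds for $\alpha>1$. In that case $\ell_{ij}\le\alpha a_j$ implies that $s_i\le(\alpha+L)a_j$ or $\sqrt t\,w_{ij}\le-L$. Lemma 4.3(3) handles the first event, and the second has negligible probability.

We have $|\nabla\ell_{ij}|\le2\max(1,a_j)$. So a point within distance $\delta$ of this wall satisfies $\ell_{ij}\le\alpha a_j$ with $\alpha=2\delta/\min(1,a_j)$. By (14), the expected number of walls within distance $\delta$ is $\lesssim\delta n$. Markov's inequality gives
$$\Pr[d_Q\le\delta]\lesssim\delta n/Q.$$

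For $\delta\le n^{-10}$ we need a sharper bound. The event $d_Q\le\delta$ requires two different walls to be within distance $\delta$. Conditional independence and (13) give
$$\Pr[d_Q\le\delta]\le(2\delta/t)^2\,M\sum_{i,j}\mathbf E\,\varphi'(u_{ij}-1)^2\lesssim\delta^2n^5.$$

Now use $\mathbf E[1/d_Q]=\int_0^\infty\Pr[d_Q\le\delta]\,\delta^{-2}d\delta$, and split the integral at $n^{-10}$ and at $1$. The result is $\lesssim1+n/Q$. This suffices, since we may assume $Q<M\lesssim n$. ∎

**Lemma 5.7.** *W.h.p., every run has duration $\lesssim t^{-1/2}$ and has $\lesssim nt^{-1/2}$ collisions, and its distance to each wall changes at speed at most $L$ at all times.*

*Proof.* The duration is a sum of $\lceil L^2\rceil$ exponential variables, which gives the first claim. Condition on the block lengths. At every fixed time the state then has law $\hat\nu_t\otimes\gamma$.

Take a time grid of spacing $n^{-10}$, together with both ends of every block. W.h.p., at all these times $|v|^2\lesssim n$, $t|z|^2\lesssim n$, and the component of $v$ along each wall normal is at most $L/2$ in absolute value. The bound on $z$ holds because $\hat\nu_t$ is $t$-strongly log-concave with mode $0$.

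The same velocity bounds hold w.h.p. just after every collision. Indeed, the expected number of collisions is polynomial by (11). By Lemma A.1, the expected number that violate a velocity bound is smaller by a factor $e^{-\Omega(L^2)}$.

Within one grid interval $z$ moves by at most $1$. The acceleration $t|z|$ is thus at most $n^2$, so $v$ changes by at most $n^{-8}$ between consecutive grid or collision times. This proves the speed bound, and gives $|v|^2\lesssim n$ throughout.

Now (11), with $\delta_0=1$, gives $\sum_aI_a\lesssim nt^{-1/2}$. The outgoing speeds are independent, with mean greater than $1$. W.h.p., for every $q\ge n$, the first $q$ of them sum to at least $q/2$. This bounds the number of collisions. ∎

> **Algorithm 2.** LazyRound$(z,v,Q)$
>
> 1. Select the $Q$ nearest walls, and let $\Delta=d_Q(z)/(2L)$.
> 2. Simulate collisions with these walls only, for time $\Delta$ or until the block ends. Maintain their values using (12), and record each velocity jump.
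> 3. Recover $z$ and $v$ from the recorded jumps. If the block has ended, draw a new $v$.
> 4. Recompute all wall values and their derivatives.

*Proof of Theorem 5.1, Part 1.* On the event of Lemma 5.7, no unselected wall can be reached during a round. The simulation is therefore exact.

**Cost of a round.** Step 2 costs $O(Q)$ per collision. The flight equation is linear. So the new $z$ and $v$ equal their values under free flight plus linear combinations of wall normals, and each collision contributes one explicit coefficient to each combination. Hence Steps 1, 3 and 4 take $\widetilde O(n)$ operations and $O(1)$ products with $B$ or $B^\top$.

These matrices do not depend on $t$. A *batch step* performs one round for every unfinished run; the runs keep their own clocks. Apart from collisions, a batch step costs $\widetilde O(\mathrm{MM}(N))$.

**Number of rounds.** During a round with parameter $Q$, the value $d_Q$ stays below $3/2$ times its initial value. So each round that does not end a block contributes at least $1/(3L)$ to the time integral of $1/d_Q$ along its run.

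Some runs may need many more rounds than others, so we enlarge $Q$ as runs finish. Put
$$Q_l=2^l\big\lceil\sqrt{\mathrm{MM}(N)/N}\,\big\rceil.$$
In phase $l$, the number of unfinished runs lies in $(N/2^{l+1},N/2^l]$, and we use $Q_l$.

Let $S_l$ be the time integral of $1/d_{Q_l}$ over a whole run, summed over all $N$ runs. By stationarity and Lemma 5.6,
$$\mathbf ES_l\lesssim N\bar t^{-1/2}n/Q_l.$$
Phase $l$ contains at most $3LS_l+\lceil L^2\rceil N/2^l$ rounds. Each of its batch steps performs more than $N/2^{l+1}$ rounds. So the expected number of batch steps in this phase is $\lesssim\bar t^{-1/2}n/Q_0$. Here we used $Q_0=O(n)$ to absorb the rounds that end a block.

**Total.** By Lemma 5.7, the collisions in phase $l$ cost $\lesssim(N/2^l)\,n\bar t^{-1/2}Q_l$. Summing over the $O(L)$ phases, the expected time is
$$\lesssim\bar t^{-1/2}\Big(\frac n{Q_0}\mathrm{MM}(N)+NnQ_0\Big)\lesssim n\sqrt{N\,\mathrm{MM}(N)/\bar t}.\qquad∎$$

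### 5.5 The smooth method

Here $\Omega=\mathbb R^d$, $U=U_t$ and $\mu=t$. Each run starts from the $x$-part of its seed and uses kicks. Put
$$r=\min(t,t^{-1/2}),\qquad h=rn^{-\eta}.$$
Lemma 4.2 gives $\nabla^2U_t\preceq3r^{-2}I$, and the third derivatives of $U_t$ are polynomially bounded.

The next lemma is the reason a step of length nearly $r$ is possible. The dimension enters the bounds on the time derivatives only through one factor $\sqrt n$, whatever their order.

**Lemma 5.8 (One flight).** *Suppose an exact Hamiltonian trajectory satisfies $\|\dot s\|_\infty\le2L$ during the time interval $[0,r/(2L)]$. Then its state at any time $h'\le h$ can be computed up to negligible error, using $\widetilde O(1)$ products with $B$ and $B^\top$ and $\widetilde O(n)$ other operations.*

*Proof.* Rescale time so that the given interval becomes $[0,1]$, and put $y=s/t$. Since $r\le t$, we have $\|y'\|_\infty\le1$. The equation of motion is
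$$y''=F(y):=-\alpha_1(y-1_n/t)-\alpha_2P\psi'(y),\qquad0\le\alpha_1,\alpha_2\le1,\tag{15}$$
where $\psi'$ acts on each coordinate.

**Smoothness.** Let $e_i=y_i-y_i(0)$, so that $|e_i|\le1$ on $[0,1]$. Define
$$\|e_i\|_k=\max_{j\le k}\sup_{[0,1]}|e_i^{(j)}|,\qquad E_k=\Big(\sum_i\|e_i\|_k^2\Big)^{1/2}.$$
Then $E_1\le\sqrt n$. Below, $C_k$ denotes constants that depend only on $k$.

Fix $k\ge1$. The Landau–Kolmogorov inequality and $|e_i|\le1$ give $\sup|e_i^{(j)}|\le C_k\|e_i\|_k^{j/k}$ for $1\le j\le k$. The $k$-th derivative of $\psi'(y_i)$ is a sum of terms
$$\psi^{(1+p)}(y_i)\,e_i^{(j_1)}\cdots e_i^{(j_p)},\qquad p\ge1,\quad j_1+\dots+j_p=k.$$
By Lemma 4.2, it is therefore bounded by $C_k\|e_i\|_k$. Differentiate (15) $k$ times. Since $\|P\|\le1$, we get $|y^{(k+2)}|\le C_kE_k$ at every time.

The mean value theorem gives
$$\sup|e_i^{(k+1)}|\le2\|e_i\|_k+\Big(\int_0^1|e_i^{(k+2)}|^2\Big)^{1/2}.$$
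Squaring and summing over $i$ yields $E_{k+1}\le C_kE_k$. By induction, $E_k\le C_k\sqrt n$ for every $k$.

**Integration.** The rescaled length of the flight is $\vartheta\le2Ln^{-\eta}$. Let $\mathcal I$ be polynomial interpolation at $k$ equally spaced nodes of $[0,\vartheta]$. Starting from the constant function $y(0)$, iterate the map
$$\tilde y\ \longmapsto\ \Big(\theta\mapsto y(0)+\theta y'(0)+\int_0^\theta(\theta-u)\,\mathcal I[F(\tilde y)](u)\,du\Big).$$
Each iteration evaluates $F$ at $k$ vectors.

The function $F$ is $3$-Lipschitz. So this map contracts the norm $\sup_\theta|\cdot|$ by a factor $C_k\vartheta^2\le1/2$. For the exact solution,
$$\sup|y''-\mathcal Iy''|\le C_k\vartheta^kE_{k+2}\le C_k\vartheta^k\sqrt n.$$
After $\lceil L^2\rceil$ iterations, the errors in $y$ and $y'$ are therefore at most $C_k\sqrt n\,(\vartheta^k+2^{-L^2})$. This is negligible when $k$ is a large enough multiple of $1/\eta$. ∎

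Errors can grow exponentially over a long trajectory. The kicks allow us to discard them after each window.

**Lemma 5.9 (One window).** *Let $\mathcal W$ be the kernel that applies a kick, an exact flight of length $h'\in[n^{-O(1)},h]$, and a second kick. For any two states $\chi,\chi'\in\mathbb R^{2d}$,*
$$\mathrm{TV}\big(\mathcal W(\chi,\cdot),\mathcal W(\chi',\cdot)\big)\le n^{O(1)}|\chi-\chi'|.$$

*Proof.* Let $(X(x,v),V(x,v))$ be the flight map. Since $h^2\|\nabla^2U_t\|\le3n^{-2\eta}$, the variational equation gives $\|\partial_vX/h'-I\|\le1/2$ everywhere. So $v\mapsto X(x,v)$ has a global inverse $v(x,X)$. The first and second derivatives of the flight map and of this inverse are polynomially bounded, because the second and third derivatives of $U_t$ are.

Put $\alpha=\sqrt{1-\sigma^2}$, and let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. From the state $(x,v_0)$, the output $(X,Y)$ has density
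$$\gamma_\sigma\big(v(x,X)-\alpha v_0\big)\cdot\det\partial_Xv(x,X)\cdot\gamma_\sigma\big(Y-\alpha V(x,v(x,X))\big).$$
The gradient of its logarithm with respect to $(x,v_0)$ has norm at most $n^{O(1)}(1+|g|+|g'|)$, where $g,g'$ are the two kick noises. The mean of this bound is polynomial. Integrate along the segment from $\chi$ to $\chi'$. ∎

*Proof of Theorem 5.1, Part 2.* Simulate each run using Lemma 5.8 for the flights. W.h.p., a run has
$$\lesssim1/(\lambda h)\lesssim n^\eta\max(1,t^{-3/2})$$
windows, each of length at least $n^{-O(1)}$. Batching the products of all $N$ runs gives the stated time.

Condition on the block lengths. We couple a numerical run with an ideal run, one window at a time. Suppose the numerical state $\tilde\chi$ is within distance $\delta$ of the ideal state $\chi$, where $\delta$ is a negligible tolerance fixed below.

Draw the two kick noises of the numerical run. Applying the first one to $\chi$ gives a state with law $\nu_t\otimes\gamma$. The flight from that state is stationary, so the grid argument of Lemma 5.7 gives $\|\dot s\|_\infty\le L$ on $[0,r/(2L)]$ w.h.p. The flow is polynomially Lipschitz over this interval. Hence the exact flight from the kicked $\tilde\chi$ satisfies the hypothesis of Lemma 5.8.

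Let $\hat\chi$ be the result of the exact window from $\tilde\chi$ with these noises. By Lemma 5.8, the next numerical state is within $\delta$ of $\hat\chi$. By Lemma 5.9, the next ideal state can be coupled to equal $\hat\chi$, except with probability $n^{O(1)}\delta$. So the distance is again at most $\delta$. At the start of each block, both runs use the same new velocity.

The exponent in Lemma 5.9 does not depend on $\delta$. We choose $\delta$ last and take a union bound over all windows. ∎

## A Appendix

**Lemma A.1.** *Let $\Omega$ be a polyhedron with nonempty interior, and let $U=\mu|z|^2/2$. From $(\nu\otimes\gamma)$-almost every state, the billiard is almost surely defined for all time, with finitely many collisions in each bounded interval. It preserves $\nu\otimes\gamma$. In the stationary process, outgoing collision states occur with intensity*
$$m_+(dz,dv)=\max(\langle v,\mathsf n(z)\rangle,0)\;\nu(z)\,dS(z)\,\gamma(dv)$$
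*per unit time, where $\mathsf n$ is the inward unit normal and $dS$ is surface measure.*

*Proof.* Define $m_-$ in the same way for incoming states. Both measures are finite. The free flow is periodic and preserves $e^{-U}dz\,\gamma(dv)$. The orbits that touch a face of codimension two, or are tangent to a wall, form a null set.

By periodicity, a flight that leaves the boundary transversally reaches the boundary again. By Liouville's theorem, the flight map carries $m_+$ to $m_-$. For the same reason, on the states whose orbit meets the boundary, $\nu\otimes\gamma$ equals $m_+\otimes du$ in the coordinates (last outgoing state, elapsed time).

Under both $m_-$ and $m_+$, the normal speed has density $ue^{-u^2/2}$ and is independent of the position and the tangential velocity. So the wall rule carries $m_-$ to $m_+$. The outgoing states therefore form a Markov chain with finite invariant measure $m_+$.

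Under this measure the flight times are positive and stationary. By Poincaré recurrence their sum is almost surely infinite, so collisions do not accumulate. The billiard is the suspension of this chain, and it preserves $m_+\otimes du$. The remaining states never meet a wall and follow the free flow. ∎

## References

[ABZ26] A. Amanov, M. van den Berg, J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054.

[BDMP17] N. Brosse, A. Durmus, É. Moulines, M. Pereyra. Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. COLT 2017.

[Ben76] C. Bennett. Efficient estimation of free energy differences from Monte Carlo data. J. Comput. Phys., 1976.

[BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[BP75] R. Barlow, F. Proschan. *Statistical Theory of Reliability and Life Testing.* 1975.

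[BR26] N. Bou-Rabee. Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322.

[CCF22] A. Chevallier, F. Cazals, P. Fearnhead. Efficient computation of the volume of a polytope in high-dimensions using piecewise deterministic Markov processes. AISTATS 2022.

[CLS21] M. B. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. J. ACM, 2021. arXiv:1810.07896.

[CV18] B. Cousins, S. Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. SIAM J. Comput., 2018.

[DFK91] M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. J. ACM, 1991.

[DFZ26] H. Du, Q. Feng, L. Zhu. Sharp hypocoercive convergence estimates for underdamped Langevin dynamics with specular reflection. arXiv:2608.17022.

[Gil08] M. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.

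[GP14] E. Gryazina, B. Polyak. Random sampling: billiard walk algorithm. European J. Oper. Res., 2014.

[GSTY26] A. Gu, B. Shi, K. Tian, H. Yang. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775.

[JKZ26] S. Jiang, R. Kyng, G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403.

[JLLV21] H. Jia, A. Laddha, Y. T. Lee, S. Vempala. Reducing isotropy and volume to KLS. STOC 2021. The bound is quoted from the revised full version.

[Koo26] Y. Kook. Beyond the $d^{2.5}$-mixing bound for Dikin walks on polytopes. arXiv:2607.13943.

[LS15] Y. T. Lee, A. Sidford. Efficient inverse maintenance and faster algorithms for linear programming. FOCS 2015.

[LSV18] Y. T. Lee, Z. Song, S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. Preprint, 2018.

[Lu26] J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. Preprint, 2026.

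[LU18] F. Le Gall, F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. SODA 2018.

[LV06] L. Lovász, S. Vempala. Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm. J. Comput. Syst. Sci., 2006.

[LV18] Y. T. Lee, S. Vempala. Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation. STOC 2018.

[McC97] R. McCann. A convexity principle for interacting gases. Adv. Math., 1997.

[Mos66] J. Moser. A rapidly convergent iteration method and non-linear partial differential equations I. Ann. Scuola Norm. Sup. Pisa, 1966.

[MSWW26] S. Mitra, V. Srinivasan, X. Wang, A. Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902.

[MV19] O. Mangoubi, N. Vishnoi. Faster polytope rounding, sampling, and volume computation via a sub-linear ball walk. FOCS 2019.

[MW26] P. Monmarché, L. Wang. On the entropic convergence for piecewise deterministic samplers: speedup and obstruction. arXiv:2606.26086.

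[NN94] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.

[Ope26] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

[PP14] A. Pakman, L. Paninski. Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians. J. Comput. Graph. Stat., 2014.

[Uzn26] P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.

[Vai89] P. Vaidya. Speeding-up linear programming using fast matrix multiplication. FOCS 1989.

[Ver67] L. Verlet. Computer "experiments" on classical fluids I. Phys. Rev., 1967.
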